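# A Jensen Type Principle and Approximate Second Order Multiplier Rules for Nondifferentiable Multiobjective Optimization in Separable 2-Smooth Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We work in separable Banach spaces having an equivalent norm with modulus of smoothness of power type 2. Near a local minimizer of a semiconcave function we find points of second order Gâteaux differentiability where the gradient is small and the Hessian is almost nonnegative, uniformly in all directions. This extends Jensen's maximum principle to infinite dimensions. We deduce an approximate Crandall–Ishii theorem on sums for lower semicontinuous functions, using test functions with bounded, strongly continuous Hessians. Approximate second order Fritz John rules follow, for cone constrained problems with closed epigraphs and for problems with finitely many uniformly continuous functions. One multiplier serves all directions, and no convexity, differentiability or constraint qualification is needed. The second rule characterizes 2-smooth spaces among separable ones. A sufficient condition is also given for semiconvex Lagrangians and data differentiable at the reference point.

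**Keywords.** Multiobjective optimization, second order conditions, Jensen's lemma, theorem on sums, subjets, generalized Hessian.

## 1. Introduction and Formulation of the Problem

Problems with several objectives are often posed in function spaces, and their data need be neither convex nor smooth. At first order this situation is well understood. Approximate multiplier rules follow from the extremal principle, which holds exactly in Asplund spaces (Mordukhovich and Shao [16]).

Less is known at second order. Dos Santos, Rojas-Medar and de Oliveira [18] use the generalized derivative of Cominetti and Correa [4]. Their necessary condition holds in Banach spaces with one multiplier for all directions, but it comes from a saddle point, and so requires generalized convexity and a Slater condition. Their sufficient condition is proved for $C^{1,1}$ data on $\mathbb R^n$. For nonconvex $C^{1,1}$ problems see also Hiriart-Urruty et al. [9], Huy et al. [10] and An and Tuyen [1]. There the multiplier or the element of the generalized Hessian may change with the direction.

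In $\mathbb R^n$ a much more general calculus is available. Jensen's lemma [12] and Alexandrov's theorem show that, near a minimizer, a semiconcave function has Hessians which are almost positive semidefinite. This leads to the theorem on sums (Crandall, Ishii and Lions [5]) and to the calculus of subjets of Ioffe and Penot [11].

That argument rests on Lebesgue measure, and two obstacles appear in Hilbert space. The points of second order differentiability of a convex function can form an Aronszajn null set (see [14, 15]). Moreover, the second order sum rule with $C^2$ test functions is false (Deville and El Haddad [6]). The usual substitute, due to Lions [13], controls finitely many directions and leaves a remainder which is not small in norm.

Borwein and Noll [3] raised the question of whether a continuous convex function on a separable Hilbert space must have a second order Gâteaux expansion somewhere. Wang [20] recently proved that such points are dense, and characterized the separable spaces with this property. This is the closest earlier result. Density, however, says nothing about the sign of the Hessians, which is what an optimality condition needs. Our proofs are independent of [20], and we claim no novelty for the density statement.

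Our purpose is to obtain that sign, and with it second order multiplier rules in infinite dimensions. The first problem considered is

$$\text{minimize } f(x)\quad\text{subject to}\quad g(x)\in -K,\quad x\in S. \tag{P}$$

Here $E,F,G$ are Banach spaces, $S\subset E$, $f:E\to F$ and $g:E\to G$. The cones $Q\subset F$ and $K\subset G$ are closed and convex, and $\operatorname{int}Q\neq\emptyset$. A feasible $\bar x$ is a *local weakly efficient solution* if no feasible $x$ near $\bar x$ satisfies $f(x)-f(\bar x)\in-\operatorname{int}Q$. We assume throughout that $S$ is open or closed. The second problem is the particular case

$$\text{minimize } (f_1(x),\dots,f_p(x))\quad\text{subject to}\quad g_i(x)\le0,\ \ i=1,\dots,m,\quad x\in S\subset X, \tag{PF}$$

where $X$ is a Banach space.

Section 2 fixes the tools. Section 3 proves the Jensen type principle in separable 2-smooth spaces. Section 4 derives, in the same spaces, the theorem on sums, the approximate multiplier rules and a sufficient condition. It also shows that the rule for (PF) can fail without 2-smoothness, without separability, or with $C^2$ test functions.

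## 2. Preliminaries

We first describe the spaces and recall a variational principle. Two subsections then deal with semiconcave functions and with test functions.

Closed balls are denoted by $\mathbb B(x,t)$. A *form* is a bounded symmetric bilinear form $T$ on $X$, also viewed as an operator $X\to X^*$. We write $T[h]=T(h,h)$ and
$$\Delta_h\psi(x)=\psi(x+h)+\psi(x-h)-2\psi(x).$$

**Definition 2.1.** *A Banach space is 2-smooth if, for some equivalent norm and some $\kappa\ge 2$,*
$$\|x+h\|^2+\|x-h\|^2-2\|x\|^2\le\kappa\|h\|^2\qquad\forall x,h .$$

Equivalently, some equivalent norm has modulus of smoothness of power type 2 (see [7]). Such spaces are reflexive. They include Hilbert spaces and $L^p$ for $2\le p<\infty$. We always use a norm as in the definition, and the $\ell_2$ norm on finite products.

**Theorem 2.1** (Stegall [19]). *Let $D$ be a closed bounded subset of a reflexive space, and let $\Phi:D\to(-\infty,+\infty]$ be proper, lower semicontinuous and bounded below. There are continuous linear functionals $a$ of arbitrarily small norm such that $\Phi+a$ attains its minimum on $D$.*

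### 2.1. Semiconcave functions

**Definition 2.2.** *A function $\psi$ on an open set is semiconcave if each point is the center of a ball on which $\psi$ is Lipschitz and, for some $\sigma$, $\Delta_h\psi(x)\le\sigma\|h\|^2$ whenever $x\pm h$ lie in the ball. It is semiconvex if $-\psi$ is semiconcave.*

For such $\psi$, the function $t\mapsto\psi(x+th)-\sigma t^2\|h\|^2/2$ is concave. The directional derivative at $x$ therefore exists, and it is continuous and concave in $h$. By the Hahn–Banach theorem there is a *supergradient* $p\in X^*$, which satisfies on the ball
$$\psi(x+h)\le\psi(x)+p(h)+\tfrac\sigma2\|h\|^2. \tag{2.1}$$
We will often use the following remark. If $W\ge0$ and $\Delta_hW\le\nu\|h\|^2$ on a ball containing $x\pm h$, then
$$W(x+h)\le2W(x)+\nu\|h\|^2. \tag{2.2}$$
Recall also that a continuous convex function $N$ on $X$ with $\Delta_hN\le\Lambda\|h\|^2$ has a $\Lambda$-Lipschitz derivative.

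### 2.2. Test functions, subjets and the generalized second derivative

**Definition 2.3.** *The class $\mathcal S$ consists of the $C^1$ functions $\varphi:X\to\mathbb R$ such that $\varphi':X\to X^*$ is everywhere Gâteaux differentiable, $x\mapsto\varphi''(x)h$ is norm continuous for each $h$, and*
$$[\varphi]:=\sup_x\|\varphi''(x)\|<\infty .$$

Each $\varphi''(x)$ is a form. Modulo affine functions, $\mathcal S$ is complete for $[\,\cdot\,]$.

**Definition 2.4.** *Let $\psi(x)$ be finite. A subjet of $\psi$ at $x$ is a pair $(p,T)=(\varphi'(x),\varphi''(x))$, where $\varphi\in\mathcal S$ and $\psi-\varphi$ has a local minimum at $x$. The subjet is exact if, moreover,*
$$\psi(x+th)=\psi(x)+t\,p(h)+\tfrac{t^2}2T[h]+o(t^2)\qquad\text{for each }h\in X. \tag{2.3}$$
*A normal jet to a set is a subjet of its indicator function.*

Whenever (2.3) holds for some $p\in X^*$ and some form $T$, we call $T$ the *Hessian* $\nabla^2\psi(x)$. The Cominetti–Correa derivative [4] is
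$$\psi^{\circ\circ}(x;u,v)=\limsup_{y\to x,\ s,t\downarrow0}\frac{\psi(y+su+tv)-\psi(y+su)-\psi(y+tv)+\psi(y)}{st}.$$

The following smoothing device is that of Fabian, Whitfield and Zizler [8].

**Lemma 2.1.** *Let $X$ be separable, let $\Theta:X\to\mathbb R$ have a $\Lambda$-Lipschitz derivative, and let $\delta>0$. There is a symmetric random vector $Z$ with $\|Z\|\le\delta$ such that $\widetilde\Theta=\mathbb E\,\Theta(\cdot+Z)$ belongs to $\mathcal S$, $[\widetilde\Theta]\le\Lambda$ and $|\widetilde\Theta-\Theta|\le\Lambda\delta^2/2$.*

*Proof.* Let $(e_k)$ be dense in the unit sphere. Put $Z=\delta\sum_{k\ge1}2^{-k}Z_ke_k$, where the $Z_k$ are independent and have a smooth even density supported in $[-1,1]$. Then $\widetilde\Theta'$ is $\Lambda$-Lipschitz, and the last estimate follows from $\mathbb EZ=0$.

Differentiating the density of $Z_k$ shows that $\widetilde\Theta'$ has a continuous derivative in the direction $e_k$. Its difference quotients in the directions $h$ and $se_k$ differ by at most $\Lambda\|h-se_k\|$. Hence all its directional derivatives exist and are continuous in $x$. Consequently they are linear in the direction. □

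We call $\widetilde\Theta$ a *smoothing* of $\Theta$. Smoothing preserves invariance along a direction and bounds on second differences, and $\widetilde\Theta\ge\Theta$ if $\Theta$ is convex.

Let $X$ also be 2-smooth. Composing a smoothing of $\|\cdot\|^2$ with a real cutoff gives $\chi\in\mathcal S$ with $0\le\chi\le1$, $\chi(h)=1$ for $\|h\|\le1$, and $\chi(h)=0$ for $\|h\|\ge2$. In particular, test functions need only be defined near the point under study.

## 3. A Jensen Type Principle

We now construct exact, almost nonnegative subjets near a minimizer. We touch the function from below by test functions that are as convex as possible. If the contact fails to be exact, a Hopf barrier produces a more convex one. The selection with shrinking tolerances is inspired by Preiss's proof of Fréchet differentiability of Lipschitz functions [17].

In this section $X$ is separable and 2-smooth, and $0<\varepsilon<1$. On $\Omega=\mathbb B(x_0,2r_0)$ the function $\psi$ is $L$-Lipschitz and satisfies $\psi\ge\psi(x_0)$ and $\Delta_h\psi\le\sigma\|h\|^2$, where $\sigma\ge1$. Put $\nu=\sigma+1$. Fix $(e_k)$ dense in the unit sphere and $c_k>0$ with $\sum c_k\le\varepsilon/(2\sigma)$. For a form $B$ let
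$$\tau(B)=\sum_kc_kB[e_k].$$

**Definition 3.1.** *A model is a pair $P=(\Psi,B)$, where $\Psi\in\mathcal S$, $B$ is a positive semidefinite form and $[\Psi]\le\tau(B)$. We put*
$$\tau(P)=\tau(B),\qquad \varphi_P=\tfrac12B[\cdot]-\Psi,$$
*and write $P\le P'$ if $P'-P$ is a model.*

*A gap of $P$ on $\mathbb B(x,t)\subset\Omega$ is a function $W=\psi-\varphi_P-a$, with $a$ continuous and affine, which is nonnegative on that ball. The error $\mathcal E(x,t,P)$ is the infimum of $W(x)/t^2$ over these gaps. We call $(x,P)$ a contact pair if $\mathcal E(x,t,P)\to0$ as $t\downarrow0$.*

Models form a convex cone, so $\le$ is transitive. Every gap satisfies, for $\|h\|\le t$,
$$-2W(x)\le\Delta_hW(x)\le(\sigma+\tau(B))\|h\|^2-B[h].$$
Thus the model of a contact pair belongs to the set $\mathcal M$ of models with $B[h]\le(\sigma+\tau(B))\|h\|^2$ for all $h$. For $P\in\mathcal M$ we have $\tau(B)\le\varepsilon/2+\tau(B)/2$, and hence
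$$[\Psi]\le\tau(P)\le\varepsilon,\qquad\|B\|\le\nu,\qquad\Delta_hW\le\nu\|h\|^2\ \text{ for every gap }W. \tag{3.1}$$
Finally,
$$t^2\mathcal E(x,t,P)=\inf_{q\in X^*}\sup_{\|h\|\le t}\big\{(\psi-\varphi_P)(x)-(\psi-\varphi_P)(x+h)+q(h)\big\}.$$
For $P\in\mathcal M$ this gives
$$|\mathcal E(x,t,P)-\mathcal E(y,t,P)|\le t^{-2}\big(2L+(\nu+1)t\big)\|x-y\|. \tag{3.2}$$

Two auxiliary results precede the theorem. The first is the improvement step. Its gain is proportional to the error allowed and does not depend on the scale.

**Lemma 3.1.** *Given $k$ and $\delta>0$, there is $\gamma>0$ with the following property. Let $0<\alpha\le1$, $R\ge4$ and $P\in\mathcal M$. Let $W$ be a gap of $P$ on $\mathbb B(x,Rt)$ with*
$$W(x)\le\gamma\alpha t^2/4,\qquad W(x+te_k)\ge\delta t^2 .$$
*Then there is a contact pair $(x',P')$ such that $\|x'-x\|\le3t$, $P'\ge P$, $\tau(P')\ge\tau(P)+\gamma\alpha$, and*
$$\mathcal E(x',s,P)\le\alpha/2\qquad\text{for }0<s\le(R-3)t .$$

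*Proof.* Put $u(h)=W(x+th)/t^2$. Choose $\rho\in(0,1)$ with $\nu\rho^2\le\delta/2$. By (2.2),
$$u\ge\delta/4\quad\text{on }\mathbb B(e_k,\rho). \tag{3.3}$$
Take $\ell\in X^*$ with $\|\ell\|=\ell(e_k)=1$, and let $\pi h=h-\ell(h)e_k$ and $M=8/\rho^2$. Let $\widetilde N$ be a smoothing of $M\|\pi\cdot\|^2$ which exceeds it by at most $1/2$. Define
$$N(h)=(\ell(h)-1)^2+\widetilde N(h).$$
Then $N\ge0$, $N(0)\le3/2$, $[N]\le\Lambda:=2+4\kappa M$, and $N'(h)e_k=2(\ell(h)-1)$. Set
$$A=\frac{\Lambda}{c_k\rho^2}\ge2,\qquad\eta=\alpha\min\Big\{\frac\delta4,\frac1{A\Lambda}\Big\},\qquad w=\eta e^{-AN}.$$
Define $\gamma$ by $\gamma\alpha=\eta e^{-3A/2}$. It does not depend on $\alpha,R,P,x$ or $t$.

By Theorem 2.1 there is $q\in X^*$ with $\|q\|\le\gamma\alpha/16$ such that $u-w+q$ attains its minimum on $\mathbb B(0,4)$, say at $h'$. Comparison with $0$, where $w(0)\ge\gamma\alpha$, gives
$$u(h')-w(h')\le-\gamma\alpha/2 .$$
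So $b:=w(h')\ge\gamma\alpha/2>\eta e^{-2A}$, that is, $N(h')<2$. This implies $\|\pi h'\|<\rho/2$ and $\|h'\|<3$.

Also $u(h')<\eta\le\delta/4$, so $\|h'-e_k\|>\rho$ by (3.3). Hence $|\ell(h')-1|>\rho/2$, and $\xi:=N'(h')$ satisfies $|\xi(e_k)|\ge\rho$.

With $P=(\Psi,B)$, put $x'=x+th'$ and
$$P'=(\Psi',B')=\Big(\Psi+Ab\,t^2N\big(\tfrac{\cdot-x}t\big),\ B+A^2b\,\xi\otimes\xi\Big).$$
We have
$$\tau(B'-B)\ge A^2b\,c_k\rho^2=Ab\Lambda\ge[\Psi'-\Psi],\qquad Ab\Lambda\ge\gamma\alpha .$$
Thus $P'\ge P$, with the required gain. As $d\to0$,
$$w(h'+d)=b-Ab\big(N(h'+d)-N(h')\big)+\tfrac12A^2b\,\xi(d)^2+o(\|d\|^2).$$
Therefore $(\psi-\varphi_{P'})(y)$ differs from $t^2(u-w+q)\big((y-x)/t\big)$ by an affine function plus $o(\|y-x'\|^2)$. The minimality of $h'$ shows that $(x',P')$ is a contact pair.

It remains to estimate the errors. For $t\le s\le(R-3)t$, the function $W$ is itself a gap on $\mathbb B(x',s)$, and $W(x')/s^2\le\eta\le\alpha/2$. For $s\le t$ we use the convexity of the exponential:
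$$w(h'+d)\ge b-Ab\,\xi(d)-\tfrac12A\eta\Lambda\|d\|^2 .$$
By minimality of $h'$, for $\|d\|\le1$,
$$u(h'+d)\ge u(h')-(Ab\,\xi+q)(d)-\tfrac\alpha2\|d\|^2 .$$
This gives $\mathcal E(x',s,P)\le\alpha/2$. □

The second lemma joins a sequence of quadratic minorants into one test function.

**Lemma 3.2.** *Let $B_n,B$ be uniformly bounded forms with $B_nh\to Bh$ in norm for each $h$. Suppose that a function $\Gamma$ satisfies*
$$\Gamma(h)\ge\tfrac12B_n[h]-\beta_n\|h\|^2\quad\text{for }\|h\|\le r_n,$$
*where $r_n>0$ and $0\le\beta_n\to0$. Then there is $\theta\in\mathcal S$ with $\theta\le\Gamma$ near $0$, $\theta(0)=0$, $\theta'(0)=0$ and $\theta''(0)=B$.*

*Proof.* Choose integers $j_n$ with $j_{n+1}\ge j_n+n$ and $2^{1-j_n}\le\min\{r_n,r_{n+1}\}$. For $j_n\le j<j_{n+1}$, define $C_j$ by affine interpolation between $B_n$ at $j_n$ and $B_{n+1}$ at $j_{n+1}$, and put $b_j=4\max\{\beta_n,\beta_{n+1}\}$. Then $\|C_{j+1}-C_j\|\to0$, $C_jh\to Bh$ and $b_j\to0$. Moreover $\Gamma\ge\frac12C_j[\cdot]-b_j4^{-j}$ on $\mathbb B(0,2^{1-j})$.

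The functions $\zeta_j(h)=\chi(2^jh)-\chi(2^{j+1}h)$, $j\ge j_1$, are nonnegative and sum to $1$ on a punctured neighborhood of $0$. Each is supported where $2^{-j-1}\le\|h\|\le2^{1-j}$. Put
$$\theta=\sum_{j\ge j_1}\zeta_j\cdot\big(\tfrac12C_j[\cdot]-b_j4^{-j}\big).$$
Then $\theta\le\Gamma$ near $0$.

Near a point with $2^{-j-1}\le\|h\|\le2^{-j}$, only indices $i$ with $|i-j|\le2$ contribute. Since $\|\zeta_i'\|=O(2^i)$ and $[\zeta_i]=O(4^i)$, the product rule applied to $\theta-\frac12C_j[\cdot]$ gives
$$\|\theta''(h)-C_j\|=o(1),\qquad\theta'(h)=O(\|h\|),\qquad\theta(h)=O(\|h\|^2).$$
So $\theta''$ is bounded away from the origin and $\theta''(h)d\to Bd$ as $h\to0$, for each $d$. Integration along rays gives $\theta''(0)=B$, and $\theta\in\mathcal S$. □

**Theorem 3.1** (Jensen type principle). *Let $X$ be separable and 2-smooth, and let $\psi$ be semiconcave near a local minimizer $x_0$. For every $\varepsilon>0$ there are a point $x$ and an exact subjet $(p,T)$ of $\psi$ at $x$ such that*
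$$\|x-x_0\|<\varepsilon,\qquad\|p\|<\varepsilon,\qquad T[h]\ge-\varepsilon\|h\|^2\quad\forall h\in X .$$

*Proof.* We may use the setting above. If $p$ is a supergradient at $y\in\mathbb B(x_0,r_0/2)$, then (2.1) and $\psi\ge\psi(x_0)$ give
$$\|p\|\le L\|y-x_0\|/s+\sigma s/2\qquad(0<s\le r_0).$$
So there is an open ball $U_0$ about $x_0$, of radius less than $\min\{\varepsilon,r_0/2\}$, on which all supergradients have norm less than $\varepsilon$.

*Step 1: selection of the point.* Let $\alpha_n=2^{-n}$, $P_0=0$ and $\mathcal C_0=\mathcal M$. Given $P_n,\mathcal C_n,r_n,U_n$, define
$$\mathcal E_n(y,t)=\inf_{P\in\mathcal C_n}\mathcal E(y,t,P),$$
$$\mathcal A_n=\Big\{\text{contact pairs }(y,P):\ y\in U_n,\ P\ge P_n,\ \sup_{0<t\le r_n}\mathcal E_n(y,t)<\alpha_n\Big\},$$
$$s_n=\sup\{\tau(P):(y,P)\in\mathcal A_n\}.$$
Note that $(x_0,0)\in\mathcal A_0$, and that $s_n\le\varepsilon$ by (3.1). Choose $(x_{n+1},P_{n+1})\in\mathcal A_n$ with
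$$\tau(P_{n+1})>s_n-\alpha_n^2, \tag{3.4}$$
and put
$$\mathcal C_{n+1}=\{P\in\mathcal M:\ P\ge P_{n+1},\ \tau(P)\le s_n\}.$$
Choose $r_{n+1}\le r_n/4$ such that $\mathcal E(x_{n+1},t,P_{n+1})\le\alpha_{n+1}/2$ for $t\le r_{n+1}$. By (3.2) there is an open ball $U_{n+1}$ about $x_{n+1}$, of radius at most $\alpha_n$ and with closure in $U_n$, such that
$$\sup_{r_{n+1}\le t\le r_n}\mathcal E_n(y,t)<\alpha_n\qquad\forall y\in U_{n+1}. \tag{3.5}$$
Then $(x_{n+1},P_{n+1})\in\mathcal A_{n+1}$, so the construction continues.

We have $\mathcal C_1\subset\mathcal C_0$. If $\mathcal C_{n+1}\subset\mathcal C_n$, then $\mathcal E_n\le\mathcal E_{n+1}$, and (3.5) gives $\mathcal A_{n+1}\subset\mathcal A_n$. Hence $s_{n+1}\le s_n$ and $\mathcal C_{n+2}\subset\mathcal C_{n+1}$. Thus both families decrease, and (3.5) yields
$$\sup_{r_m\le t\le r_n}\mathcal E_n(y,t)<\alpha_n\qquad(y\in U_m,\ m>n). \tag{3.6}$$
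Let $x$ be the common point of the balls $U_n$. By (3.6), for every $n$ and $t\le r_n$,
$$\text{some }P\in\mathcal C_n\text{ has a gap }W\text{ on }\mathbb B(x,t)\text{ with }W(x)\le\alpha_nt^2. \tag{3.7}$$

*Step 2: the subjet.* Write $P_n=(\Psi_n,B_n)$ and $d_n=\alpha_{n-1}^2$ for $n\ge1$. By (3.4), every $P=(\Psi_P,B_P)\in\mathcal C_n$ satisfies
$$B_P\ge B_n,\qquad[\Psi_P-\Psi_n]\le\tau(B_P-B_n)\le d_n. \tag{3.8}$$
This applies to $P_m$ for $m\ge n$. So there is $\Psi\in\mathcal S$ with $[\Psi-\Psi_n]\le d_n$ and $[\Psi]\le\varepsilon$. The forms $B_n$ increase pointwise to a form $B\ge0$. By the Cauchy–Schwarz inequality,
$$\|(B-B_n)h\|^2\le\nu\,(B-B_n)[h]\to0 .$$

Let $p$ be a supergradient of $\psi$ at $x$, and put
$$\Gamma(h)=(\psi+\Psi)(x+h)-(\psi+\Psi)(x)-(p+\Psi'(x))h .$$
Take $P$ and $W=\psi-\varphi_P-a$ from (3.7), and let $z=p-\varphi_P'(x)-a'$. For $\|h\|\le t$,
$$0\le W(x+h)\le\alpha_nt^2+z(h)+\tfrac\nu2\|h\|^2 .$$
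Taking $\|h\|=\sqrt{\alpha_n}\,t$ gives $\|z\|\le(1+\nu/2)\sqrt{\alpha_n}\,t$. Since $[\Psi_P-\Psi]\le2d_n$, we obtain
$$\big|W(x+h)-\Gamma(h)+\tfrac12B_P[h]\big|\le\beta_nt^2\qquad(\|h\|\le t), \tag{3.9}$$
where $\beta_n=\alpha_n+(1+\nu/2)\sqrt{\alpha_n}+d_n\to0$.

With $t=\|h\|$, this shows that $\Gamma(h)\ge\frac12B_n[h]-\beta_n\|h\|^2$ for $\|h\|\le r_n$. Let $\theta$ be given by Lemma 3.2, and define $\varphi\in\mathcal S$ by
$$\varphi(x+h)=(\psi+\Psi)(x)+(p+\Psi'(x))h-\Psi(x+h)+\theta(h).$$
Then $V:=\psi-\varphi$ vanishes at $x$, and $V(x+h)=\Gamma(h)-\theta(h)\ge0$ for small $h$. So $(p,T)$, with $T=B-\Psi''(x)$, is a subjet at $x$. It satisfies the required inequalities.

*Step 3: exactness.* We claim that $V(x+te_k)=o(t^2)$ as $t\downarrow0$, for every $k$. Otherwise there are $k$, $\delta>0$ and arbitrarily small $t>0$ with
$$\Gamma(te_k)\ge\big(\tfrac12B[e_k]+2\delta\big)t^2. \tag{3.10}$$
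Let $\gamma$ be given by Lemma 3.1. Choose, in this order:

- $n$ with $\alpha_n<\gamma$;
- $R\ge4$ with $9\nu/(R-3)^2\le\alpha_n/4$;
- $m>n$ with $R^2\alpha_m\le\gamma\alpha_n/4$, $\ 32\alpha_m\le\alpha_n/4$ and $R^2\beta_m+d_m/c_k\le\delta$;
- $t$ satisfying (3.10), $Rt\le r_{m+1}$ and $\mathbb B(x,3t)\subset U_{m+1}$.

By (3.7), some $P\in\mathcal C_m$ has a gap $W$ on $\mathbb B(x,Rt)$ with $W(x)\le\alpha_mR^2t^2\le\gamma\alpha_nt^2/4$. By (3.8), $B_P[e_k]\le B[e_k]+d_m/c_k$. Hence (3.9) and (3.10) give $W(x+te_k)\ge\delta t^2$.

Lemma 3.1, with $\alpha=\alpha_n$, now provides a contact pair $(x',P')$ with $x'\in U_{m+1}$ and $P'\ge P\ge P_{n+1}$. By (3.4),
$$\tau(P')\ge\tau(P_{n+1})+\gamma\alpha_n>s_n .$$
We reach a contradiction by showing that $(x',P')\in\mathcal A_n$. Three ranges of the radius $s$ have to be checked.

For $s\le(R-3)t$, the lemma gives $\mathcal E_n(x',s)\le\alpha_n/2$, since $P\in\mathcal C_n$.

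For $(R-3)t\le s\le r_{m+1}$ we have $\mathbb B(x',s)\subset\mathbb B(x,4s)$ and $4s\le r_m$. Let $\widehat W$ be a gap on $\mathbb B(x,4s)$ given by (3.7) for $\mathcal C_m$. By (2.2),
$$\widehat W(x')\le32\alpha_ms^2+9\nu t^2\le\alpha_ns^2/2 .$$
So again $\mathcal E_n(x',s)\le\alpha_n/2$.

For $r_{m+1}\le s\le r_n$, the required bound is (3.6). The claim is proved.

Finally, for a unit vector $h$, (2.2) gives
$$0\le V(x+th)\le2V(x+te_k)+(\sigma+[\varphi])\,t^2\|h-e_k\|^2 .$$
By density of $(e_k)$, $V(x+th)=o(t^2)$. Hence the subjet is exact. □

## 4. Second Order Conditions

We first deduce the theorem on sums and the necessary conditions. Then we discuss their hypotheses and turn to sufficiency.

The passage through infimal convolutions follows [5]. Exactness in Theorem 3.1 is what makes the Hessian of a separable sum block diagonal.

**Theorem 4.1** (Theorem on sums). *Let $X_1,\dots,X_N$ be separable and 2-smooth, and let $\psi_i:X_i\to(-\infty,+\infty]$ be lower semicontinuous. Let $\Theta$ be $C^{1,1}$ near $\hat x\in\prod X_i$, and suppose that $\sum\psi_i(x_i)+\Theta(x)$ has a finite local minimum at $\hat x$. Let $q$ be a real function with $\Theta^{\circ\circ}(y;h,h)\le q(h)$ for all $h$ and all $y$ in a fixed neighborhood of $\hat x$.*

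*Then, for every $\varepsilon>0$, there are a point $x$ and subjets $(p_i,T_i)$ of $\psi_i$ at $x_i$ such that*
$$\|x-\hat x\|<\varepsilon,\qquad|\psi_i(x_i)-\psi_i(\hat x_i)|<\varepsilon,\qquad\|(p_1,\dots,p_N)+\Theta'(\hat x)\|<\varepsilon,$$
$$\sum_iT_i[h_i]+q(h)\ge-\varepsilon\|h\|^2\qquad\forall h .$$
*The subjets can be taken exact for all $i$ such that $\psi_i$ is semiconcave near $\hat x_i$.*

*Proof.* Translate, and move the linear part of $\Theta$ into the $\psi_i$. We may then assume $\hat x=0$, $\psi_i(0)=0$, $\Theta(0)=0$ and $\Theta'(0)=0$. After a cutoff, $\Theta$ and $\Theta'$ are globally Lipschitz. Let $L$ be a Lipschitz constant of $\Theta$.

Put $\eta=\varepsilon/(\kappa+4N)$ and $\Theta_1=\Theta+\eta\|\cdot\|^2$. Choose $\rho<\eta$ so small that the local hypotheses hold on $D=\{x:\|x_i\|\le3\rho\ \forall i\}$, and that $\psi_i>-\eta$, $|\Theta_1|<\eta$ and $\|\Theta_1'\|<\eta$ there.

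In $X_i$ take increasing finite dimensional subspaces $Y_k$ with dense union, and use the Kadec type kernel
$$N_i(h)=\|h\|^2+\sum_{k\ge1}2^{-k}\operatorname{dist}(h,Y_k)^2 .$$
It is convex, and $\Delta_hN_i\le2\kappa\|h\|^2$, because infima preserve upper bounds on second differences. For the same reason
$$\psi_i^\lambda(y_i)=\inf_{\|z\|\le3\rho}\{\psi_i(z)+\lambda N_i(y_i-z)\}$$
is semiconcave. If $\psi_i$ is already semiconcave near $0$, put $\psi_i^\lambda=\psi_i$ instead.

Let $\widetilde\Theta$ be a smoothing of $\Theta_1$, with $\|Z\|\le\rho$ and uniform error at most $\delta$. Put $\Phi(y)=\sum\psi_i^\lambda(y_i)+\widetilde\Theta(y)$. For $z\in D$, minimality gives $\sum\psi_i(z_i)+\Theta(y)\ge-L\|y-z\|$. Therefore
$$\Phi(0)\le\delta,\qquad\Phi(y)\ge\eta\|y\|^2-\delta-L^2/(4\lambda)\quad(\|y\|\le\rho).$$
Take $\delta$ small and $\lambda>(N+2)\eta/\rho^2$ large. By Theorem 2.1 there is $a$, with $\|a\|<\eta$, such that $\Phi+a$ attains its minimum on $\mathbb B(0,\rho)$ at an interior point where $\Phi<\eta$.

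Apply Theorem 3.1 at that point and subtract $\widetilde\Theta+a$. We get $y$, with $\|y\|<\rho$ and $\Phi(y)<\eta$, and an exact subjet $(p,T)$ of $\sum\psi_i^\lambda$ at $y$ such that
$$\|p\|<3\eta,\qquad T[h]\ge-\widetilde\Theta''(y)[h]-\eta\|h\|^2\ge-q(h)-(\kappa+1)\eta\|h\|^2 .$$
Here we used that $t\mapsto\Theta(y'+th)-q(h)t^2/2$ is concave on segments in $D$. Freezing all variables but one gives exact subjets $(p_i,T_i)$ of $\psi_i^\lambda$ at $y_i$. Adding their expansions (2.3) shows that $T[h]=\sum T_i[h_i]$.

For the semiconcave indices put $x_i=y_i$. For the others we show that the infimum defining $\psi_i^\lambda(y_i)$ is attained. Let $z^n$ be minimizing, with errors $\delta_n\to0$. We may assume that $h^n=y_i-z^n$ converges weakly to some $h$. For small $d$ and a constant $C$,
$$p_i(d)-C\|d\|^2\le\psi_i^\lambda(y_i+d)-\psi_i^\lambda(y_i)\le\delta_n+\lambda N_i'(h^n)d+\kappa\lambda\|d\|^2 .$$
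Hence $\lambda N_i'(h^n)\to p_i$ in norm, and convexity gives $\limsup N_i(h^n)\le N_i(h)$. Each term of $N_i$ is weakly lower semicontinuous, so $\operatorname{dist}(h^n,Y_k)\to\operatorname{dist}(h,Y_k)$ for every $k$. Since $\operatorname{dist}(h,Y_k)\to0$, the bounded sequence $(h^n)$ is relatively compact. By lower semicontinuity, the infimum is attained at $x_i=y_i-h$.

Now
$$\sum\psi_i(x_i)+\lambda\|x-y\|^2\le\Phi(y)-\widetilde\Theta(y)<2\eta .$$
Thus $|\psi_i(x_i)|<\varepsilon$, $\|x-y\|<\rho$ and $\|x\|<2\rho$. Finally, for small $d$,
$$\psi_i(x_i+d)-\psi_i(x_i)\ge\psi_i^\lambda(y_i+d)-\psi_i^\lambda(y_i).$$
So $(p_i,T_i)$ is a subjet of $\psi_i$ at $x_i$. □

For (P), let $\operatorname{epi}f=\{(x,y):y\in f(x)+Q\}$ and $\operatorname{epi}g=\{(x,z):z\in g(x)+K\}$. The dual cones are denoted by $Q^*$ and $K^*$.

**Theorem 4.2** (Necessary conditions for (P)). *Let $E,F,G$ be separable and 2-smooth, let both epigraphs be closed, and let $\bar x$ be a local weakly efficient solution of (P). For every $\varepsilon>0$ there are points $x_0\in S$, $(x_1,y)\in\operatorname{epi}f$ and $(x_2,z)\in\operatorname{epi}g$, within $\varepsilon$ of $\bar x$, $(\bar x,f(\bar x))$ and $(\bar x,0)$ respectively, and normal jets*
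$$(p_0,T_0),\qquad((p_1,-r),T_1),\qquad((p_2,-v),T_2)$$
*to these sets at these points, such that*

(i) $r\in Q^*$, $v\in K^*$ *and* $|\langle v,g(x_2)\rangle|<\varepsilon$;

(ii) $\|p_1\|^2+\|p_2\|^2+\|r\|^2+\|v\|^2=1$ *and* $\|p_0+p_1+p_2\|<\varepsilon$;

(iii) $T_0[h]+T_1[(h,0)]+T_2[(h,0)]\ge-\varepsilon\|h\|^2$ *for all* $h\in E$.

*Proof.* We use the distance argument of the first order extremal principle (see [16]). Write $\omega=(x_0,x_1,y,x_2,z)$ and $\bar\omega=(\bar x,\bar x,f(\bar x),\bar x,0)$. Let $\eta>0$ be small, and take $e\in\operatorname{int}Q$ with $\|e\|<\eta^3/2$. By weak efficiency,
$$\Theta_0(\omega)=\big(\|x_1-x_0\|^2+\|x_2-x_0\|^2+\|y-f(\bar x)+e\|^2+\|z\|^2\big)^{1/2}$$
is positive on the closed set $(S\times\operatorname{epi}f\times\operatorname{epi}g)\cap\mathbb B(\bar\omega,\eta)$. By Theorem 2.1, for some $a$ with $\|a\|<\eta^2/2$, the function
$$\Theta(\omega)=\Theta_0(\omega)+\eta\|\omega-\bar\omega\|^2+a(\omega-\bar\omega)$$
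attains its minimum on this set, say at $\hat\omega$. Comparison with $\bar\omega$ gives $\|\hat\omega-\bar\omega\|<\eta$.

Near $\hat\omega$ the function $\Theta_0$ is $C^{1,1}$. It is invariant along $\hat h=(h,h,0,h,0)$, and its derivative with respect to $(x_1,y,x_2,z)$ has norm one. So $\Theta^{\circ\circ}(\cdot;\hat h,\hat h)\le3\kappa\eta\|h\|^2$ and $|\Theta'(\hat\omega)\hat h|\le O(\eta)\|h\|$.

Apply Theorem 4.1, with tolerance $\eta$, to the three indicator functions, taking for $q$ the supremum of $\Theta^{\circ\circ}$ over a small ball. The resulting $(p_1,r,p_2,v)$ has norm $1+O(\eta)$. Dividing the jets by this norm gives (ii) and (iii) when $\eta$ is small.

The epigraphs are stable under adding $\{0\}\times Q$ and $\{0\}\times K$, so $r\in Q^*$ and $v\in K^*$. Also $(x_2,z+t(z-g(x_2)))\in\operatorname{epi}g$ for $|t|\le1$. Hence $\langle v,g(x_2)\rangle=\langle v,z\rangle$, which gives (i). □

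If $f,g$ are $L$-Lipschitz near $\bar x$ and $\varepsilon$ is small, then $\|p_1\|\le L\|r\|$ and $\|p_2\|\le L\|v\|$. In that case $(r,v)$ stays away from zero. If $f$ is $C^2$, then $T_1[(h,0)]\le(r\circ f)''(x_1)[h]$ whenever $f'(x_1)h=0$, and likewise for $g$. So (iii) is a nonsmooth form of the usual condition on the Hessian of the Lagrangian.

For (PF) the rule can be written with subjets of the individual functions. Let $F_1,\dots,F_N$ list the functions $f_j-f_j(\bar x)$ and the constraints $g_i$ active at $\bar x$.

**Theorem 4.3** (Necessary conditions for (PF)). *Let $X$ be separable and 2-smooth. Let $\bar x$ be a local weakly efficient solution of (PF), and let all $f_j,g_i$ be uniformly continuous near $\bar x$. For every $\varepsilon>0$ there are:*

- *numbers $c>0$ and $\lambda_i>0$ with $\sum_{i=1}^N\lambda_i=1$,*
- *points $x_0\in S$ and $x_1,\dots,x_N$ within $\varepsilon$ of $\bar x$,*
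- *a normal jet $(p_0,T_0)$ to $S$ at $x_0$, and subjets $(p_i,T_i)$ of $F_i$ at $x_i$,*

*such that*
$$\Big\|p_0+\sum_{i=1}^N\lambda_ip_i\Big\|<\varepsilon, \tag{4.1}$$
$$T_0[h]+\sum_{i=1}^N\lambda_i\big(T_i[h]+c\,p_i(h)^2\big)\ge-\varepsilon\|h\|^2\qquad\forall h\in X. \tag{4.2}$$
*If $S$ is open, one may take $(p_0,T_0)=0$. If $F_i$ is semiconcave near $\bar x$, for instance $C^{1,1}$, its subjet may be taken exact, so that $T_i=\nabla^2F_i(x_i)$.*

*Proof.* For small $\eta>0$ we have $\max_iF_i\ge0$ on $S\cap\mathbb B(\bar x,\eta)$. Choose $c$ with $N/c<\eta^3/2$. Then choose $\delta>0$ such that $c|F_i(x)-F_i(x')|\le1$ whenever $x,x'\in\mathbb B(\bar x,\eta)$ and $\|x-x'\|\le2\delta$.

Let $\psi_0$ be the indicator of $S\cap\mathbb B(\bar x,\eta)$, and let $\psi_i=e^{cF_i}/c$. For $\omega=(x_0,\dots,x_N)$ and $\bar\omega=(\bar x,\dots,\bar x)$ put
$$\Theta(\omega)=\frac{\eta^3}{\delta^2}\sum_{i=1}^N\|x_i-x_0\|^2+\eta\|\omega-\bar\omega\|^2+a(\omega-\bar\omega).$$
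Here $\|a\|<\eta^2/2$, and $a$ is chosen by Theorem 2.1 so that $\sum_{i=0}^N\psi_i(x_i)+\Theta(\omega)$ attains its minimum on $\mathbb B(\bar\omega,\eta)$, say at $\hat\omega$. Comparison with $\bar\omega$ gives $\|\hat\omega-\bar\omega\|<\eta$ and $\|\hat x_i-\hat x_0\|<\delta$.

Apply Theorem 4.1 with a sufficiently small tolerance, and evaluate on the directions $(h,\dots,h)$. The first term of $\Theta$ is invariant along them. We get points $x_i\in\mathbb B(\bar x,\eta)$ with $\|x_i-x_0\|\le2\delta$, and subjets $(\hat p_i,\widehat T_i)$ of $\psi_i$ at $x_i$, such that
$$\Big\|\sum_{i=0}^N\hat p_i\Big\|\le C\eta,\qquad\sum_{i=0}^N\widehat T_i[h]\ge-C\eta\|h\|^2 .$$
The constant $C$ depends only on $N$ and $\kappa$.

Put $w_i=e^{cF_i(x_i)}$ and $w=\sum_{i=1}^N w_i$. Since $x_0\in S$, some $F_i(x_0)$ is nonnegative, so $w\ge1/e$. Normalize each test function to equal $\psi_i$ at $x_i$, and compose it with $s\mapsto c^{-1}\log(cs)$. This gives subjets $(p_i,T_i)$ of $F_i$ with
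$$\hat p_i=w_ip_i,\qquad\widehat T_i=w_i(T_i+c\,p_i\otimes p_i).$$
Take $\lambda_i=w_i/w$ and $(p_0,T_0)=(\hat p_0,\widehat T_0)/w$, with $\eta$ small.

If $S$ is open, then $p_0=0$ and $T_0\le0$, so both may be dropped. If $F_i$ is semiconcave, so is $\psi_i$, and the composition preserves exactness. □

For smooth data on $\mathbb R^n$, (4.1)–(4.2) is a Fritz John form of the sequential condition of Andreani et al. [2].

The next result shows, in particular, that a separable space satisfies Theorem 4.3 if and only if it is 2-smooth. Part (a) is close to the necessity half of Wang's characterization [20]. Parts (b) and (c) adapt known examples [3, 6].

**Proposition 4.1.** *The conclusion of Theorem 4.3 fails for some unconstrained problem with two locally Lipschitz objectives in each of the following cases:*

(a) *$X$ is not 2-smooth;*

(b) *$X$ is a nonseparable Hilbert space;*

(c) *$X=\ell_2$ and the test functions are required to be $C^2$.*

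*Proof.* (a) Let $\mathcal U$ be the set of even, convex, 1-Lipschitz functions $u\ge\|\cdot\|$. It is complete for the uniform distance. For $M>0$, the formula
$$\mathcal Tu(x)=u(x)+\sup_h\big\{\tfrac12\Delta_hu(x)-M\|h\|^2\big\}$$
defines a nonexpansive map of $\mathcal U$ into itself. So for $0<\theta<1$ there is $u_\theta\in\mathcal U$ with $u_\theta=(1-\theta)\|\cdot\|+\theta\,\mathcal Tu_\theta$. Thus
$$\theta(\mathcal Tu_\theta-u_\theta)=(1-\theta)(u_\theta-\|\cdot\|)\le(1-\theta)u_\theta(0). \tag{4.3}$$

Suppose that $\sup_\theta u_\theta(0)<\infty$. A pointwise cluster point $u\in\mathcal U$, as $\theta\uparrow1$, then satisfies $\Delta_hu\le2M\|h\|^2$. The gauge $|\cdot|$ of $\{u\le u(0)+1\}$ is an equivalent norm, and $|y|\le\max\{1,u(y)-u(0)\}$.

Let $|x|=1$, so that $u'(x)x\ge1$. For small $h$ write $x+h=(1+s)(x+d)$, where $s=u'(x)h/u'(x)x$. Then $u'(x)d=0$ and $\|d\|=O(\|h\|)$, so
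$$|x+h|\le(1+s)(1+M\|d\|^2).$$
Hence $|x+h|+|x-h|-2=O(\|h\|^2)$, uniformly in $x$. This makes $X$ 2-smooth, a contradiction.

For $M=4^n$ we can therefore pick $\theta$ such that $u_n:=u_\theta$ has $u_n(0)>2n$. If $\|x\|\le n$, then $u_n(x)>\|x\|$. By (4.3) there is $h_n$ with $\Delta_{h_n}u_n(x)>2\cdot4^n\|h_n\|^2$, and necessarily $0<\|h_n\|<4^{-n}$.

The convex Lipschitz function $\psi=\sum_{n\ge1}2^{-n}(u_n-u_n(0))$ thus satisfies
$$\limsup_{h\to0}\Delta_h\psi(x)/\|h\|^2=\infty\qquad\forall x .$$
So $-\psi$ has no subjet anywhere, although every point is weakly efficient for $(\psi,-\psi)$.

(b), (c) Use coordinates in an orthonormal basis $(e_\gamma)$, and let $\ell$ be one coordinate functional. Take $F_1(x)=\ell(x)+\|x^+\|^2$, $F_2=-F_1$ and $\bar x=0$. Condition (4.1) forces $\lambda_2\to1/2$ as $\varepsilon\to0$.

In case (b), choose $\gamma$ outside the countable supports of $\ell$, $x_i$ and $p_i$. Testing along $-e_\gamma$ and $e_\gamma$ gives $T_1[e_\gamma]\le0$ and $T_2[e_\gamma]\le-2$. This contradicts (4.2).

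In case (c), the Taylor remainders of the test functions are uniform in the direction. Test at $x_1-te_n$ and $x_2+te_n$, and let $n\to\infty$ and then $t\downarrow0$. We get $\limsup T_1[e_n]\le0$ and $\limsup T_2[e_n]\le-2$. Since $p_i(e_n)\to0$, (4.2) fails again. □

We turn to sufficiency. For a semiconvex function, the quantity used in [18, Theorem 4.3] can be computed from pointwise Hessians.

**Proposition 4.2.** *Let $X$ be separable and 2-smooth, let $\psi$ be semiconvex on an open set $U$, and let $u\in X$. If $\nabla^2\psi(y)[u]\ge c$ at every $y\in U$ where the Hessian exists, then $t\mapsto\psi(y+tu)-ct^2/2$ is convex on every segment contained in $U$. Consequently, for $x\in U$,*
$$-\psi^{\circ\circ}(x;u,-u)=\lim_{\delta\downarrow0}\ \inf\{\nabla^2\psi(y)[u]:\ \|y-x\|<\delta,\ \nabla^2\psi(y)\text{ exists}\}.$$

*Proof.* Let $u\ne0$, and suppose that convexity fails. Then it also fails for some $c'<c$. After a translation, there are an interval $[a,b]$ and an affine function $A$ such that $\psi(tu)-c't^2/2-A(t)$ vanishes at $a$ and $b$ and is positive somewhere in between.

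Take $\ell\in X^*$ with $\ell(u)=1$, and let $\pi y=y-\ell(y)u$. For small $\rho$, the function $\psi$ is $L$-Lipschitz, for some $L$, on the cylinder $\{a\le\ell(y)\le b,\ \|\pi y\|\le\rho\}\subset U$. Let $\widetilde N$ be a smoothing of $M\|\pi\cdot\|^2$, and put
$$\Phi(y)=\psi(y)-c'\ell(y)^2/2-A(\ell(y))-\widetilde N(y).$$
For large $M$, $\Phi\le L^2/(4M)$ on the boundary of the cylinder. If $M$ is large and the smoothing is fine, this bound is less than the supremum of $\Phi$ on the axis.

By Theorem 2.1, a linear perturbation of $\Phi$ has an interior maximum. Apply Theorem 3.1 to its negative. Since $\widetilde N''(y)[u]=0$, we get $y$ with $\nabla^2\psi(y)[u]\le c'+\varepsilon\|u\|^2<c$, a contradiction.

The first assertion gives "$\ge$" in the formula. The reverse inequality follows by taking $s=t$ in the definition of $\psi^{\circ\circ}$, at points where the Hessian exists. □

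**Theorem 4.4** (Sufficient conditions for (PF)). *Let $X$ be separable and 2-smooth, let $\bar x$ be feasible, and let $F_1,\dots,F_N$ be Fréchet differentiable at $\bar x$. Suppose that a convex combination $\mathcal L=\sum\lambda_iF_i$ is semiconvex on a neighborhood $U$ of $\bar x$, and that $\mathcal L'(\bar x)=0$. Suppose also that, for some $c,\eta>0$,*
$$\nabla^2\mathcal L(y)[u]\ge c\|u\|^2$$
*whenever $y\in U$, the Hessian exists at $y$, and $\max_iF_i'(\bar x)u\le\eta\|u\|$. Then, for all feasible $x$ near $\bar x$,*
$$\max_j\big(f_j(x)-f_j(\bar x)\big)\ge\tfrac c2\|x-\bar x\|^2 .$$
*In particular, $\bar x$ is a local weakly efficient solution.*

*Proof.* Let $u=x-\bar x\ne0$ be small. If $\max_iF_i'(\bar x)u>\eta\|u\|$, then $\max_iF_i(x)\ge\eta\|u\|/2\ge c\|u\|^2/2$. Otherwise Proposition 4.2 gives $\max_iF_i(x)\ge\mathcal L(x)\ge c\|u\|^2/2$. As $x$ is feasible, this positive maximum is attained by an objective. □

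The theorem covers the example with objectives $|x|^{3/2}$ and $|x-1|^{3/2}$ in [18], whose data are not $C^{1,1}$. Our last example shows that Theorem 3.1 detects behavior which is invisible on finite dimensional subspaces.

**Example 4.1.** Let $X=\mathbb R\times L^2(\mathbb R)$, with points $x=(s,y)$. Let $a(r)$ be the translate by $\log\log(1/r)$ of a fixed smooth, compactly supported function of $L^2$ norm one. Near $0$ put
$$f(x)=\tfrac14\|x\|^2+s\,\langle a(\|x\|),y\rangle,\qquad f(0)=0 .$$
Since $ra'(r)\to0$ and $r^2a''(r)\to0$, the function $f$ is $C^{1,1}$. For $u=(u_0,u_1)$ and $0\neq x\to0$,
$$f''(x)[u]=\tfrac12\|u\|^2+2u_0\langle a(\|x\|),u_1\rangle+o(1)\|u\|^2 .$$
Because $a(r)\to0$ weakly, $-f^{\circ\circ}(0;u,-u)=\|u\|^2/2$. Thus the positivity condition of [18, Theorem 4.3] holds, and $0$ is a strict local minimizer on every finite dimensional subspace.

Nevertheless, the conclusion of Theorem 3.1 fails. At small $x\ne0$, the Hessian takes the value $-\frac12+o(1)$ on the unit vector $(1,-a(\|x\|))/\sqrt2$. At $0$ there is no exact subjet. Indeed, for its test function $\varphi$, normalized by $\varphi(0)=0$, the $C^{1,1}$ function $f-\varphi$ would be nonnegative near $0$ and $o(t^2)$ at $(t,0)$. Its derivative there would be $o(t)$. Then $f'(t,0)/t=(\frac12,a(t))$ would converge in norm as $t\downarrow0$, which is false. Hence $0$ is not a local minimizer.

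We end with two directions not pursued here. Conditions like (4.1)–(4.2) are used in $\mathbb R^n$ to analyze second order penalty and augmented Lagrangian methods [2], and Theorem 4.3 provides the corresponding condition in separable 2-smooth spaces. Theorem 4.1 may also be useful in comparison arguments for second order equations in such spaces.
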